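# Optimal control of a quasi-variational obstacle problem with a non-compact constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Adly, Bergounioux and Ait Mansour proved existence of optimal controls for quasi-variational inequalities whose constraint sets Mosco-converge along weakly convergent sequences. They asked whether monotonicity can replace this compactness assumption. We treat obstacle constraints and T-monotone operators, which may be semi-coercive if the problem is coercive on the constraint sets. An order condition then replaces the compactness assumption. For strongly T-monotone operators, optimal controls exist for every nonincreasing obstacle map that is continuous and weakly continuous. For nondecreasing maps they may fail to exist, even with the Laplacian. For pointwise systems $y\le g(y)$, with $g$ Lipschitz and nonnegative, we find the exact condition on $g$ under which all feasible problems of our class, on all compactly embedded Dirichlet spaces, have a solution.

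**Keywords** Optimal control · Quasi-variational inequalities · Mosco convergence · Pointwise constraints · T-monotonicity

## 1 Introduction

The existence of an optimal control usually rests on a closedness property of the control-to-state relation. This property is delicate when the state solves a quasi-variational inequality (QVI), because the constraint moves with the state. We study the problem

$$(\mathcal P)\qquad \min\{J(y,u):\ y\in\mathcal T(u),\ u\in U_{ad}\},$$

where $\mathcal T(u)$ is the set of solutions of

$$y\in K(y,u),\qquad \langle Ay-Bu,z-y\rangle+\Phi(z,u)-\Phi(y,u)\ge0\quad\forall z\in K(y,u).\tag{1.1}$$

The model case is the implicit obstacle $K(y,u)=\{z: z\le\Psi(y)\}$.

Adly, Bergounioux and Ait Mansour [1, Theorems 2 and 3] solved $(\mathcal P)$ when $A$ is strongly monotone and $K(x_n)$ Mosco-converges to $K(x)$ whenever $x_n$ converges weakly to $x$. They point out that this is a compactness assumption, which excludes the usual pointwise constraints. They ask whether monotonicity can replace it, and they also raise the case of semi-coercive operators.

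We address these questions for obstacle constraints and T-monotone operators. The standing assumptions are listed in Sect. 2.

- Mosco convergence can be replaced by a weaker *ladder condition*, and strong monotonicity by a Gårding inequality with coercivity on the constraint sets. The states are then stable in the strong topology, so the cost need not be convex (Theorems 1–3).
- The answer to the question of [1] depends on the direction of monotonicity. For strongly T-monotone $A$, it is positive for all nonincreasing $\Psi$ that are continuous and weakly continuous, with no smallness or growth condition (Corollary 1). It is negative for nondecreasing $\Psi$: existence fails for the Laplacian and $\Psi(y)=2y^+$ in every dimension $N\ge2$ (Example 3).
- For pointwise constraints $y\le g(y)$, with $g:\mathbb R^m\to[0,\infty)^m$ Lipschitz and not necessarily monotone, the exact obstruction is a finite configuration of points that we call a *loop* (Theorem 4). Exactness refers to the class of all feasible problems on all compactly embedded Dirichlet spaces. For the Laplacian we prove that the resulting spectral radius threshold is sharp.

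Section 2 gives the setting and compares it with earlier work. Section 3 proves that the QVI is solvable. Section 4 contains the stability theorem and criteria for the ladder condition. Section 5 treats the control problem and gives examples.

## 2 The quasi-variational inequality

### 2.1 Setting of the problem

Let $V\subset H$ be real Hilbert spaces with dense and compact embedding, so that $H\subset V'$. We write $\|\cdot\|$ for the norm of $V$, and $\to$, $\rightharpoonup$ for strong and weak convergence. All controls belong to a nonempty, weakly sequentially closed subset $U_{ad}$ of a Hilbert space $U$. For nonempty sets $C_n\subset V$, the strong lower limit is the closed set

$$\operatorname{Li}C_n=\{z\in V:\operatorname{dist}(z,C_n)\to0\}.$$

A map is *completely continuous* if it sends weakly convergent sequences to strongly convergent ones, with the corresponding limit. Our basic assumptions are the following.

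**(H1)** $B:U\to V'$ is completely continuous, $A:V\to V'$ is continuous, and for some $M>0$ and $\lambda\ge0$,
$$\langle Ay-Az,y-z\rangle\ge M\|y-z\|^2-\lambda\|y-z\|_H^2 .$$

**(H2)** $\Phi:V\times U\to\mathbb R$ is convex in its first variable. If $u_n\rightharpoonup u$ and $y_n\rightharpoonup y$, then $\Phi(y,u)\le\liminf\Phi(y_n,u_n)$. If moreover $y_n\to y$, then $\Phi(y_n,u_n)\to\Phi(y,u)$.

**(H3)** $K:V\times U_{ad}\rightrightarrows V$ has closed convex values and a weakly sequentially closed graph. If $x_n\to x$ *strongly* and $u_n\rightharpoonup u$, then $K(x,u)\subset\operatorname{Li}K(x_n,u_n)$.

**(H4)** There is a completely continuous $z_0:U_{ad}\to V$ with $z_0(u)\in K(x,u)$ for all $x,u$. If $u_n\rightharpoonup u$, $y_n\in K(x_n,u_n)$ and $\|x_n\|\le\|y_n\|\to\infty$, then
$$\langle Ay_n-Bu_n,y_n-z_0(u_n)\rangle+\Phi(y_n,u_n)\to+\infty.\tag{2.1}$$

**Remark 1** Property (2.1) is automatic if $\lambda=0$. Its first term then grows at least quadratically. With $v_n=y_n/\|y_n\|$, convexity gives, for large $n$,
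$$\Phi(y_n,u_n)\ge\Phi(0,u_n)+\|y_n\|\big(\Phi(v_n,u_n)-\Phi(0,u_n)\big),$$
and the right-hand side is at least $-C\|y_n\|$ by (H2).

The compactness assumption that we want to remove is

**(M)** $K(x,u)\subset\operatorname{Li}K(x_n,u_n)$ whenever $x_n\rightharpoonup x$ and $u_n\rightharpoonup u$.

The framework of [1] satisfies (H1)–(H4) and (M), with $\lambda=0$, $z_0=0$ and $K$ independent of $u$. Here we read assumption (vi) of [1, Theorem 2] along arbitrary sequences, since the proof there applies it to test functions.

Later abstract results, such as [15, 23], allow more general operators but keep (M). See [17] for a survey of this condition. Wachsmuth [21] uses a small Lipschitz constant instead. For nondecreasing $\Psi$, solvability of the QVI goes back to Tartar [20]. Stability of its extremal solutions is proved in [2, 8] under concavity-type assumptions, for perturbations of the source in $L^\infty$. Perturbations in $V'$ are handled in [4], where $\Psi$ is completely continuous and locally has a small Lipschitz constant. In [3, Theorem 2.19], solutions are obtained with complete continuity replaced by weak lower semicontinuity of $y\mapsto\langle Ay,y-\Psi(y)\rangle$. Decreasing obstacle maps were considered by Bensoussan and Lions [6]. Our ladder condition does not require $\Psi$ to be compact, small or monotone.

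### 2.2 Order and T-monotonicity

We denote by **(O)** the following group of assumptions.

**(O1)** $H=L^2(X)$ for a $\sigma$-finite measure space $X$, with the a.e. order. For all $v\in V$ we have $v^+\in V$ and $(v^+,v^-)_V\le0$.

**(O2)** $\langle Ay-Az,(y-z)^+\rangle\ge M\|(y-z)^+\|^2-\lambda\|y-z\|\,\|(y-z)^+\|_H$ for all $y,z$.

**(O3)** $\Phi(y\vee z,u)+\Phi(y\wedge z,u)\le\Phi(y,u)+\Phi(z,u)$ for all $y,z,u$.

**(O4)** If $z,z'\in K(x,u)$ and $0\le v\in V$, then $z\vee z'$ and $z-v$ belong to $K(x,u)$.

Assumption (O2) is T-monotonicity up to lower-order terms. When $\lambda=0$ we speak of strong T-monotonicity. It holds, for some $\lambda$, for uniformly elliptic second-order operators in divergence form with bounded coefficients, and for systems of such operators coupled through lower-order terms. Assumption (O3) holds for scalar friction functionals, and (O4) holds for upper obstacles.

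By (O1), the norms of $v^+$, $v^-$ and $|v|$ are at most $\|v\|$. Together with the compact embedding, this shows that $v_n\rightharpoonup v$ implies $v_n^+\rightharpoonup v^+$.

### 2.3 Mosco convergence by steps

Assume (O1). Let $y\in K(y,u)$ and let $b\in V$ satisfy $b\le y$. A sequence $(x_n,u_n)\rightharpoonup(y,u)$ is *squeezed between $b$ and $y$* if
$$b-e_n\le x_n\le y+e_n\quad\text{for some } e_n\to0\text{ in }V.$$

**Definition 1** A *ladder* for $(y,u)$ is a sequence $(b_k)_{k\ge0}$ in $V$, with $b_k\le y$, such that:

1. $b_0\le z_0(u)$;
2. $b_{k+1}\in\operatorname{Li}K(x_n,u_n)$ for every sequence squeezed between $b_k$ and $y$;
3. for every $\varepsilon>0$ there are $k$ and $e\in V$ with $\|e\|<\varepsilon$ and $y-e\le b_k$.

Condition **(L)** means that every pair with $y\in K(y,u)$ has a ladder. The weaker condition **(L₀)** is obtained by requiring item 2 only for sequences with $x_n\in K(x_n,u_n)$.

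These conditions involve the constraint alone. Under (M), one may take $b_0=y\wedge z_0(u)$ and $b_k=y$ for $k\ge1$. Thus (M) implies (L).

## 3 Existence of solutions to the QVI

We begin with a form of Mosco's stability theorem [18].

**Lemma 1** *Assume (H1) and (H2). Let $u_n\rightharpoonup u$, $y_n\rightharpoonup y$ and $f_n\to f$ in $V'$, and suppose that*
$$\langle Ay_n-f_n,z-y_n\rangle+\Phi(z,u_n)-\Phi(y_n,u_n)\ge0\quad\forall z\in C_n.\tag{3.1}$$
*If $y\in\operatorname{Li}C_n$, then $y_n\to y$, and*
$$\langle Ay-f,z-y\rangle+\Phi(z,u)-\Phi(y,u)\ge0\quad\forall z\in\operatorname{Li}C_n.$$

*Proof* Choose $z_n\in C_n$ with $z_n\to y$. By (3.1),
$$\langle Ay_n-Az_n,y_n-z_n\rangle\le\langle f_n-Az_n,y_n-z_n\rangle+\Phi(z_n,u_n)-\Phi(y_n,u_n).$$
The right-hand side has nonpositive upper limit, and $y_n-z_n\to0$ in $H$. Hence $y_n\to y$ by (H1). We can now pass to the limit in (3.1) along any strongly convergent sequence of test functions. □

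The next lemma is the main step. Its first estimate exploits the sign of the multiplier, in the spirit of Murat's lemma [19]. The use of asymptotic upper and lower barriers recalls the half-relaxed limits of Barles and Perthame [5].

**Lemma 2** *Assume (H1)–(H4), and either (M), or (O) and (L). Let $P_n$ be self-adjoint linear operators on $V$, of norm at most $1$, which converge pointwise to the identity. In the second case assume that they preserve order. Let $u_n\rightharpoonup u$ and $y_n\rightharpoonup y$, where $y_n\in C_n:=K(P_ny_n,u_n)$ satisfies (3.1) with $f_n=Bu_n$. Then $y_n\to y$ and $y\in\mathcal T(u)$.*

*If all $P_n$ equal the identity, (L) may be replaced by (L₀).*

*Proof* Put $x_n=P_ny_n$, $\Lambda=\operatorname{Li}C_n$ and $\Phi_n=\Phi(\cdot,u_n)$. Since $(x_n,v)_V=(y_n,P_nv)_V$, we have $x_n\rightharpoonup y$. So $y\in K(y,u)$ by (H3).

It suffices to prove that $y\in\Lambda$. Indeed, Lemma 1 then gives $y_n\to y$, hence $x_n\to y$, hence $K(y,u)\subset\Lambda$ by (H3). The limit inequality of Lemma 1 shows that $y\in\mathcal T(u)$.

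Under (M) the inclusion $y\in\Lambda$ is immediate. We turn to the ordered case.

*Step 1: convergence from above.* Let $v_n=(y_n-y)^+$, so that $v_n\rightharpoonup0$. By (O4) we may test (3.1) with $y_n\wedge y=y_n-v_n$. Using (O3), we get
$$\langle Ay_n-Ay,v_n\rangle\le\langle f_n-Ay,v_n\rangle+\Phi_n(y)-\Phi_n(y+v_n).$$
The right-hand side has nonpositive upper limit, and $\|v_n\|_H\to0$. By (O2), $v_n\to0$ in $V$.

*Step 2: lower barriers.* Let $b\in\Lambda$ with $b\le y$, and choose $z_n\in C_n$ with $z_n\to b$. Then $w_n=(z_n-y_n)^+\rightharpoonup(b-y)^+=0$. By (O4) we may test (3.1) with $y_n\vee z_n=y_n+w_n$. Using (O3), we get
$$\langle Az_n-Ay_n,w_n\rangle\le\langle Az_n-f_n,w_n\rangle+\Phi_n(z_n)-\Phi_n(z_n-w_n).$$
As in Step 1, it follows that $w_n\to0$ in $V$. From $z_n-w_n\le y_n\le y+v_n$ we obtain
$$P_n(z_n-w_n)\le x_n\le P_n(y+v_n).$$
Thus $(x_n,u_n)$ is squeezed between $b$ and $y$, with
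$$e_n=|P_n(z_n-w_n)-b|+|P_n(y+v_n)-y|.$$

*Step 3: induction.* The set $\Lambda$ contains $z_0(u)$. By (O4), it contains every element of $V$ lying below one of its elements. Let $(b_k)$ be a ladder for $(y,u)$. Then $b_0\in\Lambda$. If $b_k\in\Lambda$, Step 2 and item 2 of Definition 1 give $b_{k+1}\in\Lambda$. By item 3, $\Lambda$ contains elements $y-e$ with $\|e\|$ arbitrarily small. Since $\Lambda$ is closed, $y\in\Lambda$.

If all $P_n$ equal the identity, then $x_n\in K(x_n,u_n)$, so only (L₀) is used. □

**Theorem 1** *Assume (H1)–(H4), and either (M), or (O) and (L). Then $\mathcal T(u)\ne\emptyset$ for every $u\in U_{ad}$.*

*Proof* Define $\Pi_n:V\to V$ by
$$\tfrac1n(\Pi_nv,z)_V+(\Pi_nv,z)_H=(v,z)_H\quad\forall z\in V.$$
Then $\Pi_n=G(G+\frac1n)^{-1}$, where $G$ is the compact, injective, positive semidefinite operator given by $(Gv,z)_V=(v,z)_H$. So the $\Pi_n$ are compact and self-adjoint, have norm at most $1$, and converge pointwise to the identity. Under (O1) they preserve order: if $v\ge0$, the choice $z=(\Pi_nv)^-$ gives $(\Pi_nv)^-=0$.

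Fix $u$ and $n$, and write $z_0=z_0(u)$. The operator $A+\lambda I$ is continuous and strongly monotone. Hence, for each $x\in V$, there is a unique $y=S(x)\in K(\Pi_nx,u)$ such that
$$\langle Ay+\lambda(y-x)-Bu,z-y\rangle+\Phi(z,u)-\Phi(y,u)\ge0\quad\forall z\in K(\Pi_nx,u);\tag{3.2}$$
see [22, Chap. 32].

We claim that $S$ is completely continuous. Let $x_j\rightharpoonup x$. Testing (3.2) with $z_0$ shows that $y_j=S(x_j)$ is bounded. Suppose that $y_j\rightharpoonup y$ along a subsequence. Since $\Pi_nx_j\to\Pi_nx$, (H3) gives
$$y\in K(\Pi_nx,u)\subset\operatorname{Li}_jK(\Pi_nx_j,u).$$
Lemma 1, with $f_j=Bu+\lambda(x_j-y_j)$, gives $y_j\to y=S(x)$. This proves the claim.

Next let $x=\tau S(x)$ with $\tau\in[0,1]$, and put $y=S(x)$. Then $\|\Pi_nx\|\le\|y\|$. Testing (3.2) with $z_0$ yields
$$\langle Ay-Bu,y-z_0\rangle+\Phi(y,u)\le\Phi(z_0,u)+\lambda(1-\tau)(y,z_0-y)_H\le\Phi(z_0,u)+\tfrac\lambda4\|z_0\|_H^2 .$$
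By (H4), $y$ is bounded independently of $\tau$ and $n$. Schaefer's fixed point theorem [12, Theorem 11.3] provides a fixed point $y_n$ of $S$, and the sequence $(y_n)$ is bounded. Lemma 2 applies to any weakly convergent subsequence. □

## 4 Stability with respect to the control

**Theorem 2** *Assume (H1)–(H4), and either (M), or (O) and (L₀). If $u_n\rightharpoonup u$ and $y_n\in\mathcal T(u_n)$, then a subsequence of $(y_n)$ converges strongly in $V$ to an element of $\mathcal T(u)$.*

*Proof* Testing with $z_0(u_n)$ bounds the expression in (2.1) by $\Phi(z_0(u_n),u_n)$, which converges. So $(y_n)$ is bounded. We extract a weakly convergent subsequence and apply Lemma 2 with $P_n$ equal to the identity. □

We now construct ladders. The first criterion separates a nondecreasing, a nonincreasing and a compact dependence on the state. Such a splitting is familiar from mixed monotone operators [13], and the geometric iteration follows an idea of Hanouzet and Joly [14].

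**Proposition 1** *Assume (O1), let $z_0$ be as in (H4), and let $K(x,u)=\mathcal K(x,x,x,u)$. Suppose that:*

(a) *for inclusion, $\mathcal K(b,c,x,u)$ is nondecreasing in $b$ and nonincreasing in $c$;*

(b) *$\mathcal K(b,c,x,u)\subset\operatorname{Li}\mathcal K(b_n,c_n,x_n,u_n)$ whenever $b_n\to b$, $c_n\to c$, $x_n\rightharpoonup x$ and $u_n\rightharpoonup u$;*

(c) *whenever $y\in K(y,u)$, there are $\rho\in[0,1)$ and $e\in V$ with $e\ge(y-z_0(u))^+$ and*
$$y-\rho\tau e\in\mathcal K(y-\tau e,y,y,u)\quad\forall\tau\in[0,1].$$

*Then (L) and the lower limit property in (H3) hold. If $\mathcal K$ does not depend on $b$, then (c) holds with $\rho=0$.*

*Proof* The lower limit property is a special case of (b). Put $b_k=y-\rho^ke$. Items 1 and 3 of Definition 1 are clear. For a sequence squeezed between $b_k$ and $y$, properties (c), (b) and (a) give
$$b_{k+1}\in\mathcal K(b_k,y,y,u)\subset\operatorname{Li}\mathcal K(b_k-e_n,y+e_n,x_n,u_n)\subset\operatorname{Li}K(x_n,u_n).\qquad\square$$

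**Corollary 1** *Assume (H1), (H2) and (O1)–(O3), with $\lambda=0$. Let $K(x,u)=\{z\in V:z\le\Psi(x)\}$, where $\Psi:V\to V$ is nonincreasing, continuous and weakly sequentially continuous. Then the conclusions of Theorems 1 and 2 hold.*

*Proof* Let $\bar y(u)$ be the unique solution of (1.1) with $K\equiv V$. By Theorem 2, $\bar y$ is completely continuous. Put
$$\tilde K(x,u)=\{z:z\le\Psi(x\wedge\bar y(u))\}.$$
Let $y$ solve the QVI for $K$ or for $\tilde K$. Test its inequality with $y\wedge\bar y$ and that of $\bar y$ with $y\vee\bar y$. Adding and using (O3), we find $\langle Ay-A\bar y,(y-\bar y)^+\rangle\le0$. So $y\le\bar y(u)$, and the two QVIs have the same solutions.

The map $\tilde K$ has a weakly sequentially closed graph and satisfies (O4). By Remark 1 it satisfies (H4) with $z_0(u)=\Psi(\bar y(u))$. It remains to check (b) of Proposition 1 for $\mathcal K(b,c,x,u)=\tilde K(c,u)$. Let $c_n\to c$ and $u_n\rightharpoonup u$, and put
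$$q=c\wedge\bar y(u),\qquad d_n=|c_n-c|+|\bar y(u_n)-\bar y(u)|.$$
Then $d_n\to0$ and $c_n\wedge\bar y(u_n)\le q+d_n$. If $z\le\Psi(q)$, the elements $z-\Psi(q)+\Psi(q+d_n)$ belong to $\tilde K(c_n,u_n)$ and converge to $z$. □

The second criterion concerns pointwise constraints. By a *Dirichlet space* $W$ we mean the domain of a symmetric Dirichlet form $\mathcal E$ on some $L^2(X_0)$, with squared norm $\mathcal E(v,v)+\|v\|_{L^2}^2$. We always require that $W$ embeds compactly in $L^2(X_0)$. Examples are $H_0^1(\Omega)$ and $H^s(\Omega)$, $0<s\le1$, on a bounded Lipschitz domain. We use three standard facts ([11, Sect. 1.4], [16, Sect. I.4]).

- $(v^+,v^-)_W\le0$ for $v\in W$.
- $\varphi(v)\in W$ if $v\in W^m$ and $\varphi:\mathbb R^m\to\mathbb R$ is Lipschitz with $\varphi(0)=0$.
- For $0\le v\in W$, both $v\wedge\delta$ and $(v-R)^+$ tend to $0$ in $W$ as $\delta\downarrow0$ and $R\to\infty$.

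Let $g:\mathbb R^m\to[0,\infty)^m$ be Lipschitz, and set
$$V=W^m,\quad H=L^2(X_0)^m,\quad K(x)=\{z\in V: z\le g(x)\text{ a.e.}\},\quad z_0=0.\tag{4.1}$$
The sign of $g$ corresponds to the assumption $0\in K(x)$ of [1]. Vectors are ordered componentwise and $[t,s]$ denotes an order interval. We write $\mathbf 1=(1,\dots,1)$, $|s|_1=\sum_i|s_i|$, and
$$D=\{s\in\mathbb R^m:s\le g(s)\}.$$

**Definition 2** Let $E=D$ or $E=\mathbb R^m$. An *$E$-loop* is a pair $(t,s)$ with $s\in D$, $t\le s$ and $t\ne s$, such that for every $i$ with $t_i<s_i$ there is a point
$$r^i\in E\cap[t,s]\quad\text{with}\quad g_i(r^i)\le t_i .$$

**Proposition 2** *In the setting (4.1), assumptions (O1), (O4) and (H3) hold. Moreover:*

1. *If $g$ has no $D$-loop, then (L₀) holds. If $g$ has no $\mathbb R^m$-loop, then (L) holds.*
2. *If $g$ is nondecreasing, the absence of either kind of loop is equivalent to*
$$s\in D,\quad t=s\wedge g(t)\quad\Longrightarrow\quad t=s.\tag{4.2}$$

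*Proof* Properties (O1) and (O4) are clear. The graph of $K$ is weakly sequentially closed by the compact embedding. Let $\ell$ be a Lipschitz constant of the $g_i$ for $|\cdot|_1$. If $x_n\to x$ and $z\in K(x)$, then $z-\ell|x_n-x|_1\mathbf 1$ belongs to $K(x_n)$ and converges to $z$. This proves (H3).

1\. Suppose that there is no $E$-loop. Put $g_i^k=g_i+k\operatorname{dist}(\cdot,E)$, and define
$$\beta^0(s)=s\wedge0,\qquad\beta_i^{k+1}(s)=\min\Big\{s_i,\ \min_{r\in[\beta^k(s),s]}g_i^k(r)\Big\}.$$
Since $0\le g^k\le g^{k+1}$, induction gives $\beta^k(s)\le\beta^{k+1}(s)\le s$. In particular $\beta^k(0)=0$. Each $\beta^k$ is Lipschitz, as one sees by writing $r_j=\theta_j\beta_j^k(s)+(1-\theta_j)s_j$ and minimizing over $\theta\in[0,1]^m$.

Let $s\in D$ and $t=\lim_k\beta^k(s)$. If $t_i<s_i$, there are points $r^{(k)}\in[\beta^k(s),s]$ with
$$g_i(r^{(k)})+k\operatorname{dist}(r^{(k)},E)\le t_i .$$
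Any cluster point $r^i$ lies in $E\cap[t,s]$ and satisfies $g_i(r^i)\le t_i$. As there is no $E$-loop, $t=s$. By Dini's theorem, $\beta^k(s)\to s$ uniformly on compact subsets of the closed set $D$.

Now let $y\in K(y)$, so that $y$ takes its values in $D$. We show that $b_k=\beta^k(y)\in V$ is a ladder. Clearly $b_0\le0$.

Let $b_k-e_n\le x_n\le y+e_n$, where $e_n\to0$ and $x_n$ takes its values in $E$. For $E=D$ the last requirement means that $x_n\in K(x_n)$. The function $r_n=(x_n\vee b_k)\wedge y$ lies between $b_k$ and $y$, and $|x_n-r_n|_1\le|e_n|_1$. With $\ell_k$ a Lipschitz constant of the $g_i^k$,
$$g(x_n)=g^k(x_n)\ge g^k(r_n)-\ell_k|e_n|_1\mathbf 1\ge b_{k+1}-\ell_k|e_n|_1\mathbf 1 .$$
Hence $b_{k+1}\in\operatorname{Li}K(x_n)$.

Finally, fix $\delta,R>0$. We always have $y-b_k\le|y|_1\mathbf 1$. For large $k$ we also have $y-b_k\le\delta\mathbf 1$ on $\{|y|_1\le2R\}$. Therefore
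$$y-b_k\le\big(|y|_1\wedge\delta+2(|y|_1-R)^+\big)\mathbf 1 .$$
The right-hand side is small in $V$ when $\delta$ is small and $R$ is large. This is item 3 of Definition 1.

2\. A pair violating (4.2) is a $D$-loop, with $r^i=t$, and every $D$-loop is an $\mathbb R^m$-loop. Conversely, let $(t,s)$ be an $\mathbb R^m$-loop. By monotonicity, $s\wedge g(t)\le t$. The iterates of $r\mapsto s\wedge g(r)$ starting from $t$ therefore decrease, and they stay above $s\wedge0$. Their limit $t'\le t$ satisfies $t'=s\wedge g(t')$ and $t'\ne s$. □

## 5 The optimal control problem

### 5.1 Existence of an optimal pair

We call $J:V\times U\to\mathbb R\cup\{+\infty\}$ an *admissible cost* if it has the following two properties.

- $J(y,u)\le\liminf J(y_n,u_n)$ whenever $y_n\to y$ and $u_n\rightharpoonup u$.
- Either $U_{ad}$ is bounded, or $\inf_yJ(y,u)\to+\infty$ as $\|u\|_U\to\infty$.

Convex lower semicontinuous costs have the first property. Problem $(\mathcal P)$ is *feasible* if $\mathcal T(u)\neq\emptyset$ for some $u\in U_{ad}$.

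**Theorem 3** *Let $J$ be an admissible cost.*

1. *Assume (H1)–(H4), and either (M), or (O) and (L). Then $(\mathcal P)$ has an optimal solution. The same holds under the assumptions of Corollary 1.*
2. *Assume (H1)–(H4), (O) and (L₀). If $(\mathcal P)$ is feasible, it has an optimal solution.*

*Proof* In case 1, feasibility follows from Theorem 1 or Corollary 1. If $J=+\infty$ at all feasible pairs, each of them is optimal. Otherwise take a minimizing sequence $(y_n,u_n)$. The controls are bounded, so we may assume that $u_n\rightharpoonup u\in U_{ad}$. By Theorem 2 or Corollary 1, a subsequence of $(y_n)$ converges strongly to some $y\in\mathcal T(u)$. Lower semicontinuity shows that $(y,u)$ is optimal. □

### 5.2 The exact condition for pointwise constraints

Fix $g$. By *admissible data* we mean a Dirichlet space $W$, together with $A$, $B$, $\Phi$ and $U_{ad}$ satisfying (H1), (H2), (H4), (O2) and (O3) in the setting (4.1).

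**Theorem 4** *For a Lipschitz map $g:\mathbb R^m\to[0,\infty)^m$, the following are equivalent.*

(a) *$g$ has no $D$-loop.*

(b) *The conclusion of Theorem 2 holds for all admissible data.*

(c) *Every feasible problem $(\mathcal P)$ with admissible data and an admissible cost has an optimal solution.*

(d) *Statement (c) holds in the special case where $\lambda=0$, $\Phi=0$, $U_{ad}=U=H$, $Bu=u$ and $J(y,u)=\|y-y_d\|_H^2+\|u\|_H^2$ with $y_d\in H$.*

*If $g$ is nondecreasing and satisfies (a), all these problems are feasible.*

*Proof* Proposition 2 and Theorem 2 give (a)⇒(b). The proof of Theorem 3 gives (b)⇒(c), and (c)⇒(d) is trivial. The last assertion follows from Proposition 2 and Theorem 1.

To prove (d)⇒(a), let $(t,s)$ be a $D$-loop and $I=\{i:t_i<s_i\}$. For $i\in I$ we have $t_i\le r_i^i\le g_i(r^i)\le t_i$, so
$$r_i^i=g_i(r^i)=t_i.\tag{5.1}$$
We build a problem on a graph that carries infinitely many copies of this configuration.

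*The space.* Let $X_0=\{*,o\}\cup(\mathbb N\times I)$. Give mass $1$ to $*$ and to $o$, and mass $2^{-n}$ to $(n,j)$. Let $W$ consist of the functions for which
$$\mathcal E(v,v)=v(*)^2+v(o)^2+\sum_{n,j}\big(v(n,j)-v(o)\big)^2$$
is finite. This form is densely defined, closed and Markovian. Since $\sup|v|^2\le2\mathcal E(v,v)$, it is equivalent to the squared norm of $W$. The same bound, a diagonal argument and dominated convergence show that $W$ embeds compactly in $L^2(X_0)$.

*The operator.* For distinct $i,j\in I$, choose $\theta_{ij}\in[0,1]$ with $r_i^j=\theta_{ij}t_i+(1-\theta_{ij})s_i$. Put $\theta_{ii}=0$. For $i\in I$, let $a_i$ be the symmetric bilinear form with
$$a_i(v,v)=v(*)^2+v(o)^2+\sum_{n,j}\Big[\theta_{ij}\big(v(n,j)-v(n,i)\big)^2+(1-\theta_{ij})\big(v(n,j)-v(o)\big)^2\Big],$$
and let
$$c_i=(s_i-t_i)\Big(1+\sum_{j\in I}\theta_{ij}(1-\theta_{ij})\Big)>0.$$
For $i\notin I$, put $a_i=\mathcal E$ and $c_i=0$. The term $j=i$ in $a_i$ equals $(v(n,i)-v(o))^2$, so the triangle inequality shows that each $a_i$ is equivalent to $\mathcal E$. Also $a_i(v,v^+)\ge a_i(v^+,v^+)$.

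Fix $p\in I$ and define
$$\langle Ay,z\rangle=\sum_{i=1}^m\big[a_i(y_i,z_i)-(s_i+c_i)z_i(o)+z_i(*)\big]+\varepsilon\Big(t_p-\inf_ky_p(k,p)\Big)z_p(*).$$
This operator is Lipschitz. Its last term contributes at least $-2\varepsilon\|y-z\|^2$ to the left-hand side in (H1), and at least $-2\varepsilon\|(y-z)^+\|^2$ to that in (O2). For small $\varepsilon>0$, both assumptions therefore hold with $\lambda=0$. Take $\Phi$, $B$ and $U_{ad}$ as in (d). The data are admissible by Remark 1.

*The states.* Let $y^n$ equal $-\mathbf 1$ at $*$, $r^j$ at $(n,j)$ for $j\in I$, and $s$ at all other points. These values lie in $D$, so $y^n\in K(y^n)$. We have $\inf_ky_p^n(k,p)=t_p$. By the choice of $\theta_{ij}$ and $c_i$, the coefficients of $z_i(*)$, $z_i(o)$ and $z_i(n,j)$, $j\ne i$, in $\langle Ay^n,z\rangle$ vanish. What remains is
$$\langle Ay^n,z\rangle=-\sum_{i\in I}c_i\,z_i(n,i).$$
If $z\in K(y^n)$, then $z_i(n,i)\le y_i^n(n,i)$ by (5.1). Hence $y^n\in\mathcal T(0)$.

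The sequence $y^n$ converges in $H$ to the function $y^\infty$ equal to $-\mathbf 1$ at $*$ and to $s$ elsewhere. Let $z$ be obtained from $y^\infty$ by raising its $p$-th component at $*$ from $-1$ to $0$. Then $z\in K(y^\infty)$, and
$$\langle Ay^\infty,z-y^\infty\rangle=\varepsilon(t_p-s_p)<0 .$$
So $y^\infty\notin\mathcal T(0)$. For $y_d=y^\infty$, the infimum of $(\mathcal P)$ is $0$ and is not attained. □

### 5.3 Examples

Below, $\Omega\subset\mathbb R^N$ is a bounded connected Lipschitz domain, $U=H$, and $Bu=u$.

**Example 1** *A semi-coercive problem with friction.* Let $V=H^1(\Omega)$, $H=L^2(\Omega)$ and
$$\langle Ay,z\rangle=\int_\Omega\nabla y\cdot\nabla z,\qquad\Phi(y)=\int_{\partial\Omega}\gamma|y|,\qquad0\le\gamma\in L^\infty(\partial\Omega).$$
Assume that $\int_\Omega u+\int_{\partial\Omega}\gamma>0$ for all $u\in U_{ad}$. Take the obstacle $\Psi(y)=\Theta(y,y)$, where
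$$\Theta(b,c)=\min\Big\{1,\ \kappa+\min_{1\le j\le q}b^+\circ\sigma_j+h(c\circ\sigma_0)\Big\}.$$
Here $0<\kappa\le1$, the maps $\sigma_j:\Omega\to\Omega$ are bi-Lipschitz onto their images, and $h\ge0$ is nonincreasing and $C^1$ with bounded derivative. The Lipschitz constants may be arbitrarily large.

The map $\Theta$ is continuous both in $H^1$ and in $L^2$. So the graph of $K$ is weakly sequentially closed, and $\mathcal K(b,c)=\{z\le\Theta(b,c)\}$ satisfies (a) and (b) of Proposition 1. Let $y\le\Psi(y)$. The function $\tau\mapsto\Theta(y-\tau y^+,y)$ is pointwise concave on $[0,1]$. It is at least $y^+$ at $\tau=0$, and at least $\kappa\ge\kappa y^+$ at $\tau=1$. Hence (c) holds with $z_0=0$, $e=y^+$ and $\rho=1-\kappa$.

Suppose that (2.1) fails. Then, along a subsequence, $y_n\le1$, $\|y_n\|\to\infty$ and
$$\int_\Omega|\nabla y_n|^2-\int_\Omega u_ny_n+\Phi(y_n)\le C .$$
Dividing by $\|y_n\|^2$, we see that a subsequence of $y_n/\|y_n\|$ converges strongly to a constant, which must be negative. Dividing by $\|y_n\|$ then gives $\int_\Omega u+\int_{\partial\Omega}\gamma\le0$, a contradiction. The other assumptions are immediate, and Theorem 3 applies.

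**Example 2** *Switching constraints.* In (4.1), let $m\ge2$ and
$$g_i(s)=\min_{j\ne i}(s_j^++k_{ij}),\qquad k_{ij}\ge0 .$$
Then $g$ has no loop if and only if every cycle of indices has positive total cost. This is the classical no-free-loop condition (see, e.g., [10]), from which we borrowed the name.

Indeed, let $(t,s)$ violate (4.2) and let $t_i<s_i$. Then $t_i=t_j^++k_{ij}\ge0$ for some $j\ne i$. Since $s_i\le s_j^++k_{ij}$, we get $t_j<s_j$. Hence $t_j\ge0$ as well, and $t_i=t_j+k_{ij}$. Repeating the argument produces a cycle of zero cost. Conversely, given such a cycle, take $s=\mathbf 1$, and let $t_i=0$ on the cycle and $t_i=1$ elsewhere. This is an $\mathbb R^m$-loop, with $r^i=t$.

**Example 3** *A sharp threshold for the Laplacian.* Let $W=H_0^1(\Omega)$, $\Phi=0$ and $Ay=-\Delta y-f$ with $f\in H$. Let $P$ be an $m\times m$ matrix with nonnegative entries and spectral radius $\varrho$. Consider the Lipschitz maps $g\ge0$ such that
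$$g(s)-g(r)\le P(s-r)\quad\text{whenever } r\le s.\tag{5.2}$$
This puts no restriction on how fast $g$ decreases. For instance, it holds for $g(s)=(\psi+Qs)^+$ with $\psi\in\mathbb R^m$ and $Q\le P$ entrywise.

An $\mathbb R^m$-loop satisfies $s_i-t_i\le g_i(s)-g_i(r^i)$ whenever $t_i<s_i$, and so $0\le s-t\le P(s-t)$. If $\varrho<1$, this forces $s=t$. Thus Theorems 1–3 apply to every $g$ satisfying (5.2) when $\varrho<1$.

Now let $N\ge2$ and $g(s)=Ps^+$, which satisfies (5.2). We show that the conclusion of Theorem 2 can fail if $\varrho\ge1$, and that the quadratic problem can have no solution if $\varrho>1$. The mechanism is the one behind non-existence in shape optimization [7].

By Cioranescu and Murat [9], there are open sets $\omega_n\subset\Omega$ and a constant $\mu>0$ with the following property. The solutions $w_n\in H_0^1(\omega_n)$ of $-\Delta w_n=1$, extended by zero, converge weakly in $H_0^1(\Omega)$ to the solution $w$ of $-\Delta w+\mu w=1$. No subsequence converges strongly, because
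$$\int_\Omega|\nabla w_n|^2=\int_\Omega w_n\to\int_\Omega w=\int_\Omega|\nabla w|^2+\mu\int_\Omega w^2 .$$

Put $\nu_n=1+\Delta w_n\in H^{-1}(\Omega)$. Then $\langle\nu_n,w_n\rangle=0$, and $\nu_n\ge0$. To check the sign, note that $w_n\ge0$ minimizes $F(v)=\frac12\int|\nabla v|^2-\int v$ on $H_0^1(\omega_n)$. For $0\le\varphi\in H_0^1(\Omega)$ and $\tau>0$, the function $(w_n-\tau\varphi)^+$ lies in $H_0^1(\omega_n)$. Thus
$$F(w_n)\le F((w_n-\tau\varphi)^+)\le F(w_n-\tau\varphi),$$
and letting $\tau\downarrow0$ gives $\langle\nu_n,\varphi\rangle\ge0$.

Let $\varrho\ge1$. Choose $\xi\ge0$, $\xi\ne0$, with $P\xi=\varrho\xi$, and take $f=\xi$. The functions $y_n=w_n\xi$ satisfy $y_n\le g(y_n)=\varrho w_n\xi$ and $Ay_n=-\nu_n\xi$. For $z\le\varrho w_n\xi$ we get
$$\langle Ay_n,z-y_n\rangle=-\sum_i\xi_i\langle\nu_n,z_i\rangle\ge0 .$$
So $y_n\in\mathcal T(0)$, and $\mathcal T(0)$ is not compact. If $\varrho>1$, the weak limit $y=w\xi$ is not a solution, because $\varrho y\in K(y)$ and
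$$\langle Ay,\varrho y-y\rangle=-(\varrho-1)\mu|\xi|^2\int_\Omega w^2<0 .$$
With $U_{ad}=H$, the cost $\|y-w\xi\|_H^2+\|u\|_H^2$ then has infimum $0$ and no minimizer. For $m=1$ and $P=2$, this is the obstacle $\Psi(y)=2y^+$ of the introduction.

The same sequence shows that (L) is strictly weaker than (M). The function $w_n$ solves the variational inequality for $-\Delta$ with source $1$ on $\{z\le w_n\}$. By Lemma 1, $w\notin\operatorname{Li}\{z\le w_n\}$. Hence (M) fails along $x_n=w_n\mathbf 1$ for every $P\neq0$, whereas (L) holds when $\varrho<1$.

## 6 Conclusion

For obstacle constraints and T-monotone operators, weakly convergent states converge strongly from above. The ladder condition supplies the convergence from below. Under (H1)–(H4), this extends the existence theorem of [1] to non-compact constraints and semi-coercive operators. For nonnegative Lipschitz pointwise constraints, the absence of loops is the exact condition in the sense of Theorem 4.

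Some cases remain outside these results. For non-monotone $g$, we obtain solvability of the QVI only in the absence of $\mathbb R^m$-loops, and we do not know whether the absence of $D$-loops suffices. Theorem 4 does not characterize the admissible $g$ for one fixed operator. Finally, (H3) requires lower semicontinuity in the norm of $V$, so obstacles given by an essential infimum over a continuum of impulses are not covered in general.
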